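\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\begin{document}

\title{\bf A Poisson Driven Cox Process: The Marginal Likelihood from a Two-term Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper concerns a Cox process whose intensity is a constant baseline plus a multiple of a non-homogeneous Poisson process. Wang and Walker found its marginal likelihood by discretizing time and passing to a limit. We give a short proof of their formula directly from the law of the latent process. Removing the earliest observed event expresses the likelihood through two others, one with the same baseline and one with the baseline raised by a single step. The formula is the binomial expansion of this identity. The proof covers every integrable latent intensity, and shows how to evaluate the likelihood in a number of operations quadratic in the number of events.
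\end{abstract}

\section{Introduction}

The likelihood of a Cox process is a Poisson likelihood averaged over a random intensity, and the average can seldom be found exactly. An exception is the process $X$ with intensity $\beta_0+wY(t)$, where $Y$ is a non-homogeneous Poisson process. For this model \citet[Theorem 4]{wang2023} showed that the likelihood is an exponential factor times a polynomial in $\beta_0$, and gave a recursion for the coefficients.

Their proof places both processes on a time grid. One induction along the grid establishes the polynomial form, and a second converts the update from one grid point to the next into an update from one event to the next. The grid is then removed using weak convergence, the Skorokhod topology and product integrals. We are not aware of another proof of their theorem.

There is also a general theory for intensities which are kernel mixtures over a Poisson process. \cite{james2005}, extending \cite{lo1989}, combines exponential tilting with Palm calculus to integrate out the latent process, and obtains sums over partitions of the observations. See \cite{beraha2026} for a recent likelihood formula of this type for shot noise Cox processes. When the kernel is an indicator, as it is here, only the size and the extreme observation of each cell of a partition matter. The sums then reduce to sums over so-called $\mathbf S$-paths; see \cite{dykstra1981} for gamma processes and \cite{ho2006} for completely random measures. The route taken by Ho requires the partition formula, followed by a count of the partitions belonging to each path.

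In this paper we prove the theorem of Wang and Walker with neither a grid nor partitions. Let $F_m(z)$ be the likelihood of the $m$ latest events when the baseline is $z$, with an explicit exponential factor removed. We show that
$$F_m(z)=z\,F_{m-1}(z)+wA_m\,F_{m-1}(z+w),$$
where $A_m$ is a one dimensional integral. Beyond the definition of the model, the proof needs only Tonelli's theorem, the exponential series and the binomial theorem.

The individual steps have well known sources. Absorbing an exponential into a Poisson intensity is the tilting of \citet[Proposition 2.1]{james2005}. Singling out one latent point by symmetry is the usual proof, for a finite process, of the formula of \cite{mecke1967}; see \citet[Theorem 4.1]{last2017}. The property of the indicator kernel which we use is the one behind $\mathbf S$-paths; see \citet[Equation 24]{ho2006}. Working backwards in time, with the level of the intensity as a variable, is taken from \cite{wang2023}. Our contribution is to notice that a single Mecke step, made at the earliest event, gives a closed recursion, and that this is their recursion for the coefficients. None of these results is assumed below.

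The paper proceeds as follows. Section~\ref{model} sets out the model and notation. In Section~\ref{marginal} we treat a path without jumps, derive the two-term recursion and arrive at the marginal likelihood. Section~\ref{illustrations} has an example and an algorithm, Section~\ref{discussion} concludes, and the binomial expansion is written out in the Appendix.

\section{Model and Background}
\label{model}

Fix $T>0$, $\beta_0\ge0$ and $w>0$, and let $\gamma\ge0$ be a function with $\Gamma=\int_0^T\gamma(t)\,dt<\infty$. Let $\{Y(t)\}_{0\le t\le T}$ be a Poisson process with intensity $\gamma(t)$ and, given $Y$, let $\{X(t)\}_{0\le t\le T}$ be a Poisson process with intensity $\beta_0+wY(t)$. Both start at zero.

We observe a path $x$ with $M\ge0$ jumps, numbered from the latest to the earliest, so that $T\ge t_1>\cdots>t_M>0$. Its conditional likelihood is
\begin{equation}
\label{conditional}
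p_{X|Y}(x\mid y)=\exp\left\{-\beta_0T-w\int_0^Ty(t)\,dt\right\}\prod_{i=1}^M\{\beta_0+w\,y(t_i-)\},
\end{equation}
and the quantity to be found is $p_X(x)=\text{E}_Y[p_{X|Y}(x\mid Y)]$.

The number of jumps of $Y$ is Poisson with mean $\Gamma$ and, given this number, the unordered jump times are independent with density proportional to $\gamma$; see \cite{kingman1993}. In other words, for every measurable $g\ge0$,
\begin{equation}
\label{law}
\text{E}_Y[g(Y)]=e^{-\Gamma}\sum_{k=0}^\infty\frac1{k!}\int_{[0,T]^k}g(y_s)\prod_{l=1}^k\gamma(s_l)\,ds,
\end{equation}
where $s=(s_1,\ldots,s_k)$ and $y_s(t)=\sum_{l=1}^k\mathbf 1(s_l\le t)$. The term with $k=0$ is the value of $g$ at the zero path. Empty products and $0^0$ are equal to 1, and we write
$$\alpha(t)=e^{-w(T-t)}\gamma(t),\qquad \lambda(t)=\gamma(t)-\alpha(t),\qquad A_m=\int_0^{t_m}\alpha(t)\,dt.$$

\section{Marginal Probabilities}
\label{marginal}

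We substitute (\ref{conditional}) into (\ref{law}). Since $\int_0^Ty_s(t)\,dt=\sum_l(T-s_l)$, the factor $\exp\{-w\int_0^Ty_s(t)\,dt\}$ turns each $\gamma(s_l)$ into $\alpha(s_l)$. Hence
\begin{equation}
\label{reduction}
p_X(x)=e^{-\beta_0T-\Gamma}\,F_M(\beta_0),
\end{equation}
where, for $0\le m\le M$ and $z\ge0$, we define
\begin{align*}
F_m(z)&=\sum_{k=0}^\infty\frac1{k!}\int_{[0,T]^k}f_m(z;s_1,\ldots,s_k)\prod_{l=1}^k\alpha(s_l)\,ds,\\
f_m(z;s_1,\ldots,s_k)&=\prod_{i=1}^m\left\{z+w\sum_{l=1}^k\mathbf 1(s_l<t_i)\right\}.
\end{align*}
All terms are non-negative, so by Tonelli's theorem the sums and integrals may be taken in any order.

\subsection{No Jumps}

As $f_0=1$, the series for $F_0$ is the exponential series. For all $z\ge0$,
\begin{equation}
\label{zero}
F_0(z)=\exp\left\{\int_0^T\alpha(t)\,dt\right\}.
\end{equation}

\subsection{Inductive Argument}

A latent jump which comes before $t_m$ comes before all of $t_1,\ldots,t_{m-1}$. Its effect on the intensity at these times is therefore the same as that of adding $w$ to the baseline. This observation gives the recursion.

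\medskip
\noindent
\textbf{Lemma 1}. For $1\le m\le M$ and $z\ge0$,
\begin{equation}
\label{shift}
F_m(z)=z\,F_{m-1}(z)+wA_m\,F_{m-1}(z+w).
\end{equation}

\noindent
\textbf{Proof}. Multiplying out the last factor of $f_m$ gives
$$f_m=z\,f_{m-1}+w\sum_{l=1}^k\mathbf 1(s_l<t_m)\,f_{m-1}.$$
The function $f_{m-1}$ is symmetric in $s_1,\ldots,s_k$, so the $k$ terms of the sum contribute equally to $F_m(z)$. As $k/k!=1/(k-1)!$, we get
\begin{align*}
F_m(z)={}&z\,F_{m-1}(z)\\
&+w\sum_{k=1}^\infty\frac1{(k-1)!}\int_{[0,T]^k}\mathbf 1(s_k<t_m)\,f_{m-1}(z;s_1,\ldots,s_k)\prod_{l=1}^k\alpha(s_l)\,ds.
\end{align*}
If $s_k<t_m$, then $s_k<t_i$ for every $i<m$, and so
$$f_{m-1}(z;s_1,\ldots,s_k)=f_{m-1}(z+w;s_1,\ldots,s_{k-1}).$$
The right side does not involve $s_k$. Integration over $s_k$ therefore gives the factor $A_m$, and the series which remains, indexed by $k-1$, is $F_{m-1}(z+w)$.
\hfill$\square$

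\subsection{Marginal Likelihood}

By (\ref{zero}) and (\ref{shift}), each $F_m(z)$ is finite and is a polynomial in $z$. Reading off its coefficients gives Theorem 4 of \cite{wang2023}.

\medskip
\noindent
\textbf{Theorem 1}. In the model of Section~\ref{model}, a path $x$ with jumps at $t_1>\cdots>t_M$ has marginal likelihood
$$p_X(x)=\left(\sum_{j=0}^Mc_j^{(M)}w^j\beta_0^{M-j}\right)\exp\left\{-\beta_0T-\int_0^T\lambda(t)\,dt\right\},$$
where $\lambda(t)=(1-e^{-w(T-t)})\gamma(t)$, $c_0^{(0)}=1$ and, for $m=1,\ldots,M$,
\begin{equation}
\label{coefficients}
c_j^{(m)}=
\begin{cases}
c_0^{(m-1)}&\text{if }j=0,\\[3pt]
c_j^{(m-1)}+A_m\sum_{i=0}^{j-1}\binom{m-i-1}{j-i-1}c_i^{(m-1)}&\text{if }1\le j\le m-1,\\[3pt]
A_m\sum_{i=0}^{m-1}c_i^{(m-1)}&\text{if }j=m,
\end{cases}
\end{equation}
with $A_m=\int_0^{t_m}e^{-w(T-t)}\gamma(t)\,dt$.

\medskip
\noindent
See the Appendix for the one remaining step, which is to expand (\ref{shift}) in powers of $z$.

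\section{Illustrations}
\label{illustrations}

Write $P_m(z)=F_m(z)/F_0(z)$, so that $P_M(\beta_0)$ is the polynomial factor in Theorem 1. As $F_0$ is constant, the $P_m$ also satisfy (\ref{shift}), with $P_0=1$.

\subsection{Two Jumps}

The recursion gives $P_1(z)=z+wA_1$ and then
\begin{align*}
P_2(z)&=z(z+wA_1)+wA_2(z+w+wA_1)\\
&=z^2+(A_1+A_2)\,wz+A_2(1+A_1)\,w^2.
\end{align*}
So $c_1^{(2)}=A_1+A_2$ and $c_2^{(2)}=A_2(1+A_1)$, in agreement with (\ref{coefficients}).

\subsection{Algorithm}

The likelihood can be evaluated without forming the coefficients. Given $A_1,\ldots,A_M$, the steps are these.
\begin{enumerate}
\item Set $v_0=\cdots=v_M=1$.
\item For $m=1,\ldots,M$, and within each pass for $r=0,\ldots,M-m$ in increasing order, replace $v_r$ by $(\beta_0+rw)\,v_r+wA_m\,v_{r+1}$.
\item Return $v_0\exp\{-\beta_0T-\int_0^T\lambda(t)\,dt\}$.
\end{enumerate}
By (\ref{shift}) and induction, after pass $m$ we have $v_r=P_m(\beta_0+rw)$ for $0\le r\le M-m$. Hence the value returned is $p_X(x)$. There are $M(M+1)/2$ updates, whereas the sums in (\ref{coefficients}) contain $M(M+1)(M+2)/6$ terms in all.

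\section{Discussion}
\label{discussion}

We have obtained the marginal likelihood of the Poisson driven Cox process from one exact identity, applied once for each observed event. Since nothing is approximated, $\gamma$ need not be continuous or bounded.

The argument also covers the time varying baseline suggested by \cite{wang2023}. If $\beta_0$ is replaced by a non-negative integrable function $b(t)$, add $b(t_i)$ to the $i$th factor of $f_m$. The proof of Lemma 1 then gives (\ref{shift}) with first term $\{z+b(t_m)\}F_{m-1}(z)$, and (\ref{reduction}) becomes $p_X(x)=\exp\{-\int_0^Tb(t)\,dt-\Gamma\}\,F_M(0)$. What the proof does depend on is that the intervals $[0,t_i)$ are nested. In higher dimensions the corresponding sets are not nested in general, and a latent point can no longer be exchanged for a common shift of the baseline.

\section*{Appendix}

\noindent
\textbf{Proof of Theorem 1}. Let $P_m(z)=F_m(z)\exp\{-\int_0^T\alpha(t)\,dt\}$. Since $\lambda=\gamma-\alpha$, Equation~(\ref{reduction}) reads
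$$p_X(x)=P_M(\beta_0)\exp\left\{-\beta_0T-\int_0^T\lambda(t)\,dt\right\}.$$
So it suffices to show that $P_m(z)=\sum_{j=0}^mc_j^{(m)}w^jz^{m-j}$ for all $z\ge0$ and $0\le m\le M$. For $m=0$ this is (\ref{zero}). If it holds for $m-1$, then by Lemma 1 and the binomial theorem,
\begin{align*}
P_m(z)&=\sum_{j=0}^{m-1}c_j^{(m-1)}w^jz^{m-j}+A_m\sum_{i=0}^{m-1}c_i^{(m-1)}w^{i+1}(z+w)^{m-i-1}\\
&=\sum_{j=0}^{m-1}c_j^{(m-1)}w^jz^{m-j}+A_m\sum_{i=0}^{m-1}c_i^{(m-1)}\sum_{j=i+1}^m\binom{m-i-1}{j-i-1}w^jz^{m-j}.
\end{align*}
Collect the terms in $w^jz^{m-j}$. For $j=0$ only the first sum contributes. For $1\le j\le m-1$ both do, the second through $i=0,\ldots,j-1$. For $j=m$ only the second contributes, and its binomial coefficients equal 1. These are the three cases of (\ref{coefficients}).
\hfill$\square$

\end{document}
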